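\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\spq}{\operatorname{sp}_q}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathcal E}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\ninf}[1]{\lVert#1\rVert_\infty}

\title{Robust Reinforcement Learning with $L_p$-balls Is No Harder\\ than Standard Reinforcement Learning at Typical Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

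\begin{abstract}
A robust Markov decision process (RMDP) asks for a policy that does well under every transition kernel in a ball around a nominal kernel. With a generative model, the non-robust problem requires $\tilde\Theta(SAH^3/\epsilon^2)$ samples, and it has been asked whether robustness to $L_p$-balls costs more. Earlier work fixes the radius and takes the worst MDP. We fix the MDP and let the radius vary. For $sa$- and $s$-rectangular $L_p$-balls, $1\le p<\infty$, we give a model-based algorithm that is correct at every radius. On \emph{every} MDP, it uses $\Ot(SAH^2D/(\rho\epsilon^2))$ samples at all but a fraction $\rho$ of the radii, plus a term of order $1/\epsilon$ when $p>1$. Here $D\le H$, and $D\asymp\min\{H,1/\beta\}$ for $sa$-rectangular balls of radius $\beta\le1$. We also determine the leading term of the expected sample complexity when the radius is randomly perturbed by any given relative amount, with upper and lower bounds that match up to logarithms. A factor $H^4$ can be necessary, but only at exceptional radii. The algorithm plans with a slightly inflated radius. The usual plug-in policy can need $H^4/\epsilon^2$ samples per state-action pair on a whole interval of radii where ours needs $H^3/\epsilon^2$. Our main structural result is that, as the radius doubles, the optimal robust value traces a path of sup-norm length $\mathcal O(H\log S)$.
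\end{abstract}

\section{Introduction}

Policies in reinforcement learning (RL) are often trained in a simulator and then used in a system that the simulator only approximates. Robust MDPs \citep{iyengar,nilim} model this by evaluating a policy under the worst kernel in a ball around the simulator's kernel. Dynamic programming applies when the ball is a product over state-action pairs or over states. These are the $sa$- and $s$-rectangular cases \citep{wiesemann}.

Consider $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$. With a generative model, an $\epsilon$-optimal policy for a standard MDP takes $\tilde\Theta(H^3/\epsilon^2)$ samples per state-action pair \citep{azar,agarwal,li}. \citet{clavierA} asked whether this number also suffices for $L_p$-balls. Their bound has leading term $H^3/\epsilon^2$ for radii $\beta\lesssim1/(HS^{1/q})$, where $1/p+1/q=1$, and $H^4/\epsilon^2$ for all larger radii. For $sa$-rectangular total variation (TV) balls with a common radius, \citet{shi} found the exact rate $H^2\min\{H,1/\beta\}/\epsilon^2$. \citet{clavierA} left open whether it extends to other norms and to $s$-rectangular sets.

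If the rate must hold at every radius, the answer is no: we shall see instances that need $H^4/\epsilon^2$ samples. These instances rest on a coincidence, however. The nominal probability of reaching a good state is almost exactly the mass that the adversary can remove, and a small change of the radius undoes this. A radius is a modelling choice, rarely known to more than a digit or two. We therefore ask:

\begin{center}\emph{On a given MDP, for how many radii is robust RL harder than standard RL?}\end{center}

Our \textbf{first contribution} is a comparison between the true and the empirical RMDP at neighbouring radii (Theorem~\ref{thm:slack}). Suppose that the radii are inflated by a factor $1+\Theta(\epsilon/H)$ before planning. Then $\Ot(H^2D/\epsilon^2)$ samples per pair suffice to compete with the optimal value for a slightly larger ball. Here $D\le H$ bounds the span of the value function. This holds for all radii, all $p<\infty$, both kinds of rectangularity and any accurate planner. For $p>1$, our upper bounds carry a further term of order $1/\epsilon$, which we omit in this introduction.

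Our \textbf{second contribution}, the main result, removes the larger ball from the benchmark (Theorem~\ref{thm:main}). We give an algorithm that, at every radius, returns a policy that is $\epsilon$-optimal from every state for that same radius. On any MDP, it uses $\Ot(H^2D/(\rho\epsilon^2))$ samples per pair outside a fraction $\rho$ of the radii. If the radius is multiplied by $e^x$, with $x$ uniform on $[0,\sigma]$, the expected number is
\begin{equation}\label{eq:rate}
\Ot\left(\frac{H^2D}{\epsilon^2}\,\min\Big\{\frac1\sigma,\;1+mD\Big\}\right),
\end{equation}
where $m=\min\{1,\beta S^{1/q}\}$ bounds the mass that the adversary can move. The rate of \citet{shi} thus extends to all $sa$-rectangular $L_p$-balls at typical radii, and the non-robust rate extends to $s$-rectangular ones.

Our \textbf{third contribution} consists of two lower bounds. The rate \eqref{eq:rate} is optimal up to logarithms for every $\sigma$ (Theorem~\ref{thm:lower}). Moreover, the inflation cannot be dropped. The plain plug-in policy can need $H^4/\epsilon^2$ samples at every radius of an interval on which our algorithm needs $\Ot(H^3/\epsilon^2)$ (Proposition~\ref{prop:plugin}).

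\section{Related Work}

In the non-robust case, \citet{azar} proved the $H^3$ lower bound and introduced the total variance argument. \citet{agarwal} decoupled the empirical value from the data by making one state absorbing, a device that we reuse. The full range $\epsilon\le H$ was reached by \citet{li}, and for the unperturbed plug-in by \citet{zurek}.

For RMDPs, early bounds were quadratic in $S$ \citep{yangzhang,panaganti}. \citet{clavierA} studied $L_p$-balls through a dual formula, which adds the simplex constraint to the regularized operators of \citet{derman} and \citet{kumar}. We use that formula. Table~\ref{tab} compares their rates and that of \citet{shi} with ours. \citet{clavierB} state the rate $H^2\min\{H,1/\beta\}/\epsilon^2$ for general $sa$-rectangular $L_p$-balls. Theorem~\ref{thm:lower} shows that this cannot hold at every radius when $p>1$, and Theorem~\ref{thm:main} shows that it is attainable at typical radii. For average rewards and TV balls with state-dependent radii, \citet{yangchen} recently proved that the minimax rate contains an extra term, the radius times the squared span. It is the counterpart of the term $mD$ in \eqref{eq:rate}. Other bounds for $s$-rectangular sets depend on the smallest positive transition probability; see \citet{lu}. All these works consider one radius at a time.

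Competing with a larger perturbation set is the \emph{tolerant} model of adversarially robust classification \citep{ashtiani}. In that model, \citet{bhattacharjee} draw the radius at random and use the fact that a bounded monotone function is nearly constant around most points. We borrow this idea. It controls one scalar, however, and a guarantee from every state involves $S$ of them, which would cost a factor $S$. Lemma~\ref{lem:path} reduces that cost to $\log S$. Averaging a cost over small perturbations of the input is the smoothed analysis of \citet{spielman}. Here only one number is perturbed, and the kernel and the rewards remain arbitrary.

\begin{table}[t]
\centering\small
\caption{Leading term of the number of samples per state-action pair, up to logarithms. The quantities $D\le H$ and $m\le1$ are defined in \eqref{eq:params}.}\label{tab}
\begin{tabular}{llll}
\toprule
& Balls & Radii & Samples\\
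\midrule
\citet{clavierA} & $L_p$, $sa$ and $s$ & all & $H^4/\epsilon^2$\\
\citet{clavierA} & $L_p$, $sa$ and $s$ & $m\lesssim1/H$ & $H^3/\epsilon^2$\\
\citet{shi} & $L_1$, $sa$ & one common radius & $H^2D/\epsilon^2$\\
Theorem~\ref{thm:main}(i) & $L_p$, $sa$ and $s$ & all but a fraction $\rho$ & $H^2D/(\rho\epsilon^2)$\\
Theorems~\ref{thm:main}(ii), \ref{thm:lower} & $L_p$, $sa$ and $s$ & perturbed by $\sigma$ & $H^2D\min\{1/\sigma,1+mD\}/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

For a probability vector $P$ and a vector $V$, we write $PV$ for the mean, $\Var_P(V)$ for the variance, and $\spn(V)=\max V-\min V$. Inequalities between vectors and functions of vectors are understood coordinatewise. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $\Ot$ hides logarithmic factors. Throughout, $p\in[1,\infty)$ and $1/p+1/q=1$.

\subsection{Robust Markov Decision Process}

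We have finite state and action spaces $\mathcal S$ and $\mathcal A$, of sizes $S$ and $A$, known rewards $R(s,a)\in[0,1]$, a discount $\gamma\in[0,1)$, and an unknown nominal kernel with rows $P_{s,a}$ in the simplex $\Delta_{\mathcal S}$. For a row $P$ and a radius $b\ge0$, let
\[
\kappa(P,b,V)=\min\{QV:\ Q\in\Delta_{\mathcal S},\ \|Q-P\|_p\le b\}.
\]
At state $s$, the adversary chooses one radius per action from a known set $\mathcal B_s$:
\[
\mathcal B_s=\textstyle\prod_a[0,\beta_{s,a}]\quad(sa\text{-rectangular}),\qquad
\mathcal B_s=\{b\in\mathbb R_+^A:\|b\|_p\le\beta_s\}\quad(s\text{-rectangular}).
\]
These are the transition uncertainty sets of \citet{clavierA}. The radii may vary from one state or pair to another, and may be zero. The RMDP \emph{at scale $x\in\mathbb R$} has all radii multiplied by $e^x$. For a stationary randomized policy $\pi$, its Bellman operators are
\[
T_x^\pi V(s)=\min_{b\in\mathcal B_s}\sum_a\pi(a|s)\big[R(s,a)+\gamma\,\kappa(P_{s,a},e^xb_a,V)\big],\qquad T_x^*V(s)=\max_\pi T_x^\pi V(s).
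\]
They are monotone $\gamma$-contractions. Their fixed points are the robust values $V^\pi_x$ and $V_x^*=\max_\pi V_x^\pi$ \citep{iyengar,wiesemann}. These lie in $[0,H]^S$ and are nonincreasing in $x$.

Let $\beta_{\max}$ be the largest radius. Let $\bmin=\min_{s,a}\beta_{s,a}$ in the $sa$-rectangular case and $\bmin=A^{-1/p}\min_s\beta_s$ in the $s$-rectangular case. In both cases the adversary can use the radius $\bmin$ for all actions at once. Set
\begin{equation}\label{eq:params}
\begin{gathered}
D=\min\{H,\,1+2/\bmin\},\qquad m=\min\{1,\,\beta_{\max}S^{1/q}\},\\
K=\begin{cases}0&\text{if }p=1,\\ p^2\min\{S,\bmin^{-q}\}&\text{if }p\ge2\text{ and the set is }sa\text{-rectangular},\\ p^2S&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
These refer to scale $0$. Passing to a scale $|x|\le2$ changes each of them by at most an absolute factor. The next two lemmas are essentially known, and we recall their proofs in Appendix~\ref{app:useful}.

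\begin{lemma}[Duality; \citealp{clavierA}]\label{lem:dual}
Let $\spq(W)=\min_{\omega\in\mathbb R}\|W-\omega\mathbf 1\|_q$. Then
\[
\kappa(P,b,V)=\max\{PW-b\spq(W):\ \min V\le W\le V\}.
\]
\end{lemma}

\begin{lemma}[Span; cf.\ \citealp{shi}]\label{lem:span}
For every nominal kernel, $\spn(V_x^*)\le D$ if $x\ge0$, and $\spn(V_x^*)\le3D$ if $x\ge-1$.
\end{lemma}

\subsection{Generative Model Framework}

As in the model-based literature, the learner draws the same number $N$ of independent samples from each row $P_{s,a}$, so $SAN$ in total. We allow $N$ to be a stopping time. The learner knows the radii. It is \emph{$(\epsilon,\delta)$-correct at scale $x$} if, for every nominal kernel, it returns a policy $\hat\pi$ with $\ninf{V_x^*-V_x^{\hat\pi}}\le\epsilon$ with probability at least $1-\delta$.

We write $\hat P$ for the empirical kernel and put hats on the corresponding operators and values. A \emph{planner with accuracy $\eopt$}, called at scale $x$, returns a policy $\pi$ and a vector $U$ with $\hat V^*_x-\eopt\le U\le\hat V_x^\pi$. Robust value iteration started at zero is one example.

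\section{Sample Complexity with Inflated $L_p$-balls}\label{sec:slack}

We first place the empirical RMDP between two true RMDPs with nearby radii.

\begin{theorem}\label{thm:slack}
Fix $N\ge1$, $\theta\in(0,1]$ and $\delta\in(0,1)$, and let
\[
\err=2H\theta+C_0\,\frac{HD}{N}\Big(\frac1\theta+K\Big)\log\frac{2SAHN}{\delta}.
\]
With probability at least $1-\delta$, for all $\eopt\ge0$ and all policies $\hat\pi$ with $\hat V^{\hat\pi}_\theta\ge\hat V^*_\theta-\eopt$,
\[
V^*_{2\theta}-\err\ \le\ \hat V^*_\theta\ \le\ V^{\hat\pi}_0+\err+2H\eopt .
\]
\end{theorem}

\subsection{Discussion}

Take $\theta=\epsilon/(8H)$ and an exact planner. Then $N=\Ot(H^2D/\epsilon^2+KHD/\epsilon)$ samples give $V_0^{\hat\pi}\ge V_{2\theta}^*-\epsilon$. The policy is evaluated on the prescribed ball, and the benchmark on a ball larger by a factor $1+\mathcal O(\epsilon/H)$. There is no condition on the radii, and $\epsilon$ ranges over all of $(0,H]$.

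The term in $K$ is absent for TV, and otherwise it is dominated by the first term when $\epsilon\le H/K$. A term of the same kind appears in the proof of the $H^4$ bound of \citet{clavierA}. We do not claim that it is optimal.

\subsection{Sketch of Proof}

The full proof is in Appendix~\ref{app:slack}. The total variance argument controls variances under the kernel that drives the chain, which here is the adversary's. The sampling noise has its variance under the nominal kernel. The latter can be larger by a factor $H$ when the adversary deletes a likely transition.

We avoid this by passing the value function through a slightly convex map. For $\spn(V)\le D$, put
\[
\phi_V(t)=t+\frac{\theta}{2D}(t-\min V)^2 .
\]
On $[\min V,\max V]$ its slope lies in $[1,1+\theta]$. Its curvature produces a variance term that absorbs the sampling noise. Its slope increases the adversary's gain by a factor of at most $e^\theta$, which the change of radius offsets. The outcome is a Jensen inequality in which the true and the empirical row may be exchanged.

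\begin{lemma}\label{lem:row}
Fix a row $P$, a radius $b\ge0$, a vector $V$ with $\spn(V)\le D$, and $\ell\ge1$. Let $K_b=0$ if $p=1$, $K_b=p^2S$ if $1<p<2$, and $K_b=p^2\min\{S,b^{-q}\}$ if $p\ge2$. Let $\eta=32D\ell(1/\theta+K_b)/N$. With probability at least $1-2(S+4)e^{-\ell}$,
\begin{align}
\kappa(\hat P,b,\phi_V(V))&\ge\phi_V\big(\kappa(P,e^\theta b,V)\big)-\eta,\label{eq:rowa}\\
\kappa(P,b,\phi_V(V))&\ge\phi_V\big(\kappa(\hat P,e^\theta b,V)\big)-\eta.\label{eq:rowb}
\end{align}
\end{lemma}

Each inequality has a witness that does not depend on the data. For \eqref{eq:rowa} it is the dual solution. For \eqref{eq:rowb} it is the adversary's move, written as a Markov kernel and then applied to $\hat P$. No union bound over dual variables is needed. It follows that if $V$ solves the Bellman equation of one model, then $\phi_V(V)$ is almost a subsolution for the other. Monotonicity then gives the theorem.

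\section{Optimal Sample Complexity at Typical Radii}\label{sec:main}

Theorem~\ref{thm:slack} brackets $V_x^*$ between two empirical values, at scales $x\pm\theta$. Algorithm~\ref{alg} halves $\theta$ and draws more samples until they agree. In it, $L=\log(2pSAH^2/(\epsilon\delta))$ and $C_1$ is a large absolute constant.

\begin{algorithm}[h]
\caption{Robust planning with a bracketed radius}\label{alg}
\textbf{input:} the radii at scale $x$, accuracy $\epsilon$, confidence $\delta$, a planner with $\eopt=\epsilon/(16H)$.\\
\For{$k=0,1,2,\dots$}{
Set $\theta_k=2^{-k}\epsilon/(32H)$ and $N_k=\lceil C_1L(2^kH^2D/\epsilon^2+KHD/\epsilon)\rceil$\;
Bring the number of samples per pair up to $N_k$\;
Call the planner at scales $x-\theta_k$ and $x+\theta_k$ to get $(\pi^-,U^-)$ and $(\pi^+,U^+)$\;
\lIf{$\ninf{U^--U^+}\le\epsilon/2$}{\Return $\pi^+$ and $U^+$}
}
\end{algorithm}

Its cost depends on the local sensitivity of the optimal value to the radius,
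\[
\Lambda(x)=\sup_{0<h\le1}\frac{\ninf{V^*_{x-h}-V^*_{x+h}}}{2hH},\qquad x\in[0,1].
\]
Since the radii at scale $0$ are arbitrary, restricting $x$ to $[0,1]$ loses no generality.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. At every scale $x\in[0,1]$, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies $\ninf{V_x^*-V_x^{\pi^+}}\le\epsilon$ and $\ninf{V_x^*-U^+}\le\epsilon$. Its number of samples per pair satisfies
\begin{equation}\label{eq:cost}
\E[N]\le CL\Big((1+\Lambda(x))\frac{H^2D}{\epsilon^2}+\frac{KHD}{\epsilon}\Big).
\end{equation}
For every MDP and all radii, $\Lambda\le24mD$ on $[0,1]$, and
\begin{equation}\label{eq:weak}
\operatorname{Leb}\{x\in[0,1]:\Lambda(x)>t\}\le\frac{2(10+\log S)}{t}\qquad\text{for all }t>0.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] For every $\rho\in(0,1]$ there is a set of scales of measure at most $\rho$, independent of $\epsilon$ and $\delta$, outside which $\E[N]=\Ot\big(\frac{H^2D}{\rho\epsilon^2}+\frac{KHD}{\epsilon}\big)$.
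\item[(ii)] If $x$ is uniform on $[0,\sigma]$, $0<\sigma\le1$, then $\E[N]=\Ot\big(\frac{H^2D}{\epsilon^2}\min\{\frac1\sigma,1+mD\}+\frac{KHD}{\epsilon}\big)$.
\end{enumerate}
\end{theorem}

The leading terms cannot be improved, even when all radii are equal.

\begin{theorem}\label{thm:lower}
Let $S,A\ge2$, $\gamma\ge1/2$, $\epsilon\le H/2400$ and $\delta\le1/4$, and let all radii equal $\beta\in(0,1/8]$. In the $s$-rectangular case, require a correct learner to return also an $\epsilon$-accurate estimate of $V_x^*$, as Algorithm~\ref{alg} does. Let $1\le n\le S/2$ be an integer with $\beta n^{1/q}\le1/8$, and put $\rho=1/(1+16\beta n^{1/q}D)$. There is an MDP on which, at every scale $x\in[0,\rho]$, every $(\epsilon,\delta)$-correct learner has
\[
\E[N]\ge c\,\frac{H^2D}{\rho\,\epsilon^2}\log\frac1\delta .
\]
For the largest such $n$, and $x$ uniform on $[0,\sigma]$, this gives $\E[N]\ge c\,\frac{H^2D}{\epsilon^2}\min\{\frac1\sigma,1+mD\}\log\frac1\delta$.
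\end{theorem}

\subsection{Discussion}

Take $sa$-rectangular $L_2$-balls with $\beta=1/H$ and $S\ge H^2$. Then $D=H$ and $m=1$, and the leading term per pair is
\[
\tilde\Theta\Big(\frac{H^3}{\epsilon^2}\min\Big\{\frac1\sigma,H\Big\}\Big).
\]
At a fixed radius, the factor $H^4$ of \citet{clavierA} is therefore necessary. A user who would accept any radius between $\beta$ and $1.01\beta$ can draw one at random and pay only $\Ot(H^3/\epsilon^2)$ to leading order, whatever the MDP. The same formula holds for $s$-rectangular TV balls with $\beta=1/8$ and $A\ge H$, where $K=0$.

When $mD=\mathcal O(1)$, no radius is exceptional. This covers both regimes of Table~\ref{tab} in which robustness was known to be free. For small radii, $mD\le mH\lesssim1$. For $sa$-rectangular TV balls with a common radius, $mD\le3$.

One may ask whether the usual plug-in policy, which is optimal for the empirical RMDP at scale $x$ itself, also satisfies (i). It does not.

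\begin{proposition}\label{prop:plugin}
Let $H\ge8$ and $\epsilon\le H/32$. There is an $sa$-rectangular RMDP with $p=1$, $A=2$ and $S\le2+H^2/\epsilon$, with state-dependent radii, such that the following holds at every scale $x\in[0,1]$. If $N\le cH^4/\epsilon^2$, the plug-in policy fails to be $\epsilon$-optimal with probability at least $c$. Algorithm~\ref{alg} has $\E[N]=\Ot(H^3/\epsilon^2)$.
\end{proposition}

With a fixed budget, one sample gives the whole trade-off between robustness and performance. This version also extends to optimal transport. Given costs $\chi_{ij}\in[0,\infty)$ with $\chi_{ii}=0$, the \emph{transport ball} of radius $b$ around $P$ is the set of all $P\Gamma$, where $\Gamma$ is a Markov kernel with $\sum_{i,j}P_i\Gamma_{ij}\chi_{ij}\le b$. Wasserstein balls of every finite order are of this form.

\begin{corollary}\label{cor:curve}
From $N$ samples per pair one can compute policies $(\hat\pi_x)_{x\in[0,1]}$ such that, with probability at least $1-\delta$,
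\[
\int_0^1\ninf{V_x^*-V_x^{\hat\pi_x}}\,dx=\Ot\Big(\sqrt{\frac{H^2D}{N}}+\frac{KHD}{N}\Big).
\]
For $sa$-rectangular transport balls with arbitrary costs and radii, Theorem~\ref{thm:slack} holds with $D=H$ and $K=0$. In that case $\int_0^1\mu(V_x^*-V_x^{\hat\pi_x})\,dx=\Ot(\sqrt{H^3/N})$ for every initial distribution $\mu$.
\end{corollary}

\subsection{Sketch of Proof}

The proofs are in Appendices~\ref{app:main} and~\ref{app:lower}. By Theorem~\ref{thm:slack}, Algorithm~\ref{alg} is correct and is likely to stop once $2^k\ge\Lambda(x)$. It remains to see that $\Lambda$ is rarely large. Each coordinate of $x\mapsto V_x^*$ is monotone with range in $[0,H]$, so the path has sup-norm length at most $SH$. That bound would be attained if the coordinates could drop one after another. They cannot, because a single potential controls them all.

\begin{lemma}[Length of the value path]\label{lem:path}
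Let $\Phi(V)=\sum_{i=1}^SV_{(i)}/i$, where $V_{(1)}\le\dots\le V_{(S)}$ are the sorted coordinates of $V$. On $[-1,2]$, the map $x\mapsto V_x^*$ is $24mHD$-Lipschitz in the sup norm, and almost everywhere
\[
\Big\|\frac{d}{dx}V_x^*\Big\|_\infty\le3D-\frac{d}{dx}\Phi(V_x^*).
\]
Hence its length on $[-1,2]$ is at most $H(10+\log S)$.
\end{lemma}

The reason is that an $L_p$ norm is invariant under permutations, so the adversary sends the mass it removes to the states of lowest value. A coordinate can then fall quickly only if those states fall with it. The Hardy--Littlewood maximal inequality turns Lemma~\ref{lem:path} into \eqref{eq:weak}.

For Theorem~\ref{thm:lower}, we spread a success probability $w$ over $n$ goal states. The adversary can remove a mass of order $\beta n^{1/q}$, and we choose $w$ to exceed that mass by about $1/D$. The value then has sensitivity of order $HD$ to $w$, while one sample has variance of order $w$. This lasts for a window of scales of length $\rho$.

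\section{Conclusion}

For $L_p$-balls, the extra cost of robustness in the leading term is confined to exceptional radii. On any MDP, the radii at which the leading term exceeds $H^2D/\epsilon^2$ by a factor $t$ occupy a fraction $\Ot(1/t)$, and this is sharp. A small inflation of the radius before planning is enough to take advantage of it.

Several questions remain. We have not determined the best term of order $1/\epsilon$ for $p>1$, and our bound on it does not cover $p=\infty$. Our lower bounds concern learners that sample all pairs equally, and in the $s$-rectangular case they use the value estimate. Finally, for $\chi^2$ and KL balls the adversary can amplify rare transitions. It would be interesting to know how much of that cost survives a perturbation of the radius.

\appendix

\section{Overview and useful inequalities}\label{app:useful}

Appendix~\ref{app:slack} proves Theorem~\ref{thm:slack}. Appendix~\ref{app:main} proves Lemma~\ref{lem:path}, Theorem~\ref{thm:main} and Corollary~\ref{cor:curve}. Appendix~\ref{app:lower} proves the lower bounds.

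Let $F$ be a fixed vector with values in an interval of length $B>0$, and let $\lambda\in(0,1]$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:bern}
|(\hat P-P)F|\le\sqrt{\frac{2\ell\Var_P(F)}{N}}+\frac{2B\ell}{3N}\le\frac\lambda B\Var_P(F)+\frac{2B\ell}{\lambda N}.
\end{equation}
If $0\le F\le B$, then $\Var_P(F)\le B\,PF$, and \eqref{eq:bern} gives
\begin{equation}\label{eq:mult}
\hat PF\le(1+\lambda)PF+\frac{2B\ell}{\lambda N}.
\end{equation}
If $F$ is the indicator of a state $i$, the first inequality in \eqref{eq:bern} gives
\begin{equation}\label{eq:coord}
(\hat P_i-P_i)^2\le4\max\{P_i,\hat P_i\}\,\ell/N.
\end{equation}
Indeed, this is trivial if the maximum is at most $4\ell/N$, and otherwise it follows from $\sqrt2+1/3\le2$.

The quantity $\kappa(P,b,V)$ lies in $[\min V,\max V]$ and is $1$-Lipschitz in $V$ for the sup norm. It is constant for $b\ge2$. It is also $S\spn(V)$-Lipschitz in $b$, because shrinking a perturbation from radius $b'$ to radius $b$ moves it by at most $S(b'-b)$ in $L_1$.

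\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $Y=\{y:\sum_iy_i=0,\ \|y\|_p\le b\}$. Then $\kappa(P,b,V)=\min_{y\in Y}\sup_{W\le V}(P+y)W$, since the supremum is infinite unless $P+y\ge0$. The set $Y$ is convex and compact, so we may exchange the minimum and the supremum. Moreover $\min_{y\in Y}yW=-b\spq(W)$. Replacing $W$ by $\max\{W,\min V\}$ does not decrease $PW$ and does not increase $\spq(W)$. The supremum can thus be restricted to the stated compact set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $V=V_x^*$ and $u=\min\{1,e^x\bmin/2\}$. For all actions at once, the adversary can mix the nominal row, with weight $u$, with a point mass at a minimizer of $V$. Thus $\max V\le1+\gamma((1-u)\max V+u\min V)$. Since $\min V\ge\gamma\min V$, we get $\spn(V)\le1/(1-\gamma+\gamma u)\le\min\{H,1/u\}$.
\end{proof}

\section{A bound for inflated $L_p$-balls}\label{app:slack}

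\begin{proof}[Proof of Lemma~\ref{lem:row}]
Write $\phi=\phi_V$ and $I=[\min V,\max V]$. On $I$ we have $1\le\phi'\le1+\theta\le\min\{2,e^\theta\}$. For every probability vector $Q$ and every vector $W$,
\begin{equation}\label{eq:jensen}
Q\phi(W)=\phi(QW)+\frac{\theta}{2D}\Var_Q(W).
\end{equation}
We shall apply \eqref{eq:bern} to four fixed vectors and to the $S$ indicators, which accounts for the stated probability.

\emph{Proof of \eqref{eq:rowa}.} By Lemma~\ref{lem:dual}, $\kappa(P,e^\theta b,V)=PW-e^\theta b\spq(W)$ for some $W\le V$ with values in $I$. The vector $\phi(W)$ is dual feasible for $\phi(V)$. A minimizing $\omega$ in $\spq(W)$ can be taken in $I$, so $\spq(\phi(W))\le e^\theta\spq(W)$. Hence
\[
\kappa(\hat P,b,\phi(V))\ge\hat P\phi(W)-e^\theta b\spq(W).
\]
Apply \eqref{eq:bern} to $F=\phi(W)$ with $B=2D$ and $\lambda=\theta/4$. Since $\Var_P(F)\le4\Var_P(W)$, identity \eqref{eq:jensen} gives $\hat P\phi(W)\ge\phi(PW)-16D\ell/(\theta N)$. Finally, $\phi'\ge1$ on $I$ gives
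\[
\phi(PW)-e^\theta b\spq(W)\ge\phi\big(\kappa(P,e^\theta b,V)\big).
\]

\emph{Proof of \eqref{eq:rowb}.} Let $Q$ attain $\kappa(P,b,\phi(V))$. Since $\phi$ is increasing and $2$-Lipschitz on $I$, by \eqref{eq:jensen} it suffices to show
\begin{equation}\label{eq:goal}
\kappa(\hat P,e^\theta b,V)\le QV+\frac\theta{4D}\Var_Q(V)+\frac\eta2.
\end{equation}

\emph{Step 1: a Markov kernel.} Write $Q=P-y+t\nu$, where $y=(P-Q)_+$, $t=\|y\|_1$, and $\nu$ is a probability vector whose support is disjoint from that of $y$. Let $\xi=2\ell/(\theta N)$. If $t\le\xi$, put $\bar y=0$. Otherwise put $\bar y=\min\{y,\tau\}$, with $\tau>0$ chosen so that $\|y-\bar y\|_1=\xi$. Let $f_i=\bar y_i/P_i\in[0,1]$, with $0/0=0$. Let $\Gamma$ be the Markov kernel that, from state $i$, jumps according to $\nu$ with probability $f_i$ and stays at $i$ otherwise. It does not depend on the data. Put $\hat Q=\hat P\Gamma$.

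\emph{Step 2: the value of $\hat Q$.} The distributions $P\Gamma$ and $Q$ are within $\xi$ in total variation. Therefore
\[
P\Gamma V\le QV+\xi D,\qquad\Var_P(\Gamma V)\le\Var_{P\Gamma}(V)\le\Var_Q(V)+\xi D^2.
\]
Applying \eqref{eq:bern} to $F=\Gamma V$ with $B=D$ and $\lambda=\theta/4$ gives
\begin{equation}\label{eq:value}
\hat QV\le QV+\frac{\theta}{4D}\Var_Q(V)+\frac{11D\ell}{\theta N}.
\end{equation}
Let $r=\|\hat Q-\hat P\|_p$. If $r\le e^\theta b$, then \eqref{eq:goal} follows. This includes the case $\bar y=0$. From now on, assume $r>e^\theta b$.

\emph{Step 3: the distance from $\hat Q$ to $\hat P$.} Let $z_i=f_i\hat P_i$, so that $\hat Q-\hat P=\|z\|_1\nu-z$. Sums over $i$ below run over the support of $y$. Apply \eqref{eq:mult} with $\lambda=\theta$ to $f$ and to $f\bar y^{p-1}$:
\[
\|z\|_1\le(1+\theta)(t-\xi)+\xi\le e^\theta t,\qquad\sum_i\bar y_i^{p-1}z_i\le(1+\theta)\|\bar y\|_p^p+\tau^{p-1}\xi.
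\]
By convexity, $\|y\|_p^p\ge\|\bar y\|_p^p+p\tau^{p-1}\xi$. With $\mathcal R=\sum_i[z_i^p-\bar y_i^p-p\bar y_i^{p-1}(z_i-\bar y_i)]$, we obtain
\[
\|z\|_p^p\le(1+p\theta)\|\bar y\|_p^p+p\tau^{p-1}\xi+\mathcal R\le e^{p\theta}\|y\|_p^p+\mathcal R.
\]
The supports of $y$ and $\nu$ are disjoint, so
\[
r^p\le e^{p\theta}\big(\|y\|_p^p+t^p\|\nu\|_p^p\big)+\mathcal R\le(e^\theta b)^p+\mathcal R.
\]
The probability vector $\hat P+(e^\theta b/r)(\hat Q-\hat P)$ is feasible for $\kappa(\hat P,e^\theta b,V)$. Using $1-u\le1-u^p$ on $[0,1]$, we get
\begin{equation}\label{eq:shrink}
\kappa(\hat P,e^\theta b,V)\le\hat QV+D\|z\|_1\Big(1-\frac{e^\theta b}{r}\Big)\le\hat QV+D\,\frac{\|z\|_1\mathcal R}{r^p}.
\end{equation}

\emph{Step 4: the remainder.} If $p=1$, then $\mathcal R=0$. Let $p>1$ and $w=\max\{z,\bar y\}$. By convexity, and since $1-u^{p-1}\le p(1-u)$ on $[0,1]$, the $i$th term of $\mathcal R$ is at most
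\[
p(z_i^{p-1}-\bar y_i^{p-1})(z_i-\bar y_i)\le p^2w_i^{p-2}(z_i-\bar y_i)^2\le4p^2w_i^{p-1}\ell/N.
\]
The last step uses \eqref{eq:coord} and $f_i\le1$. Note that $\|w\|_1\le2$ and $\|w\|_p^p\le b^p+r^p\le2r^p$. Chebyshev's sum inequality gives
\[
\|z\|_1\sum_iw_i^{p-1}\le\sum_iw_i\sum_iw_i^{p-1}\le S\|w\|_p^p\le2Sr^p.
\]
If $p\ge2$, split the sum according to whether $w_i\le r^q$. Since $q(p-2)=p-q$ and $\|z\|_1\le1$,
\[
\|z\|_1\sum_iw_i^{p-1}\le r^{p-q}\|w\|_1+r^{-q}\|w\|_p^p\le4r^{p-q}\le4b^{-q}r^p.
\]
In all cases, the last term of \eqref{eq:shrink} is at most $16K_bD\ell/N$. Together with \eqref{eq:value}, this proves \eqref{eq:goal}.
\end{proof}

The next lemma is deterministic and takes the place of the total variance argument. We add the kernel to the notation for operators and values.

\begin{lemma}[Comparison]\label{lem:compare}
Let $P^1,P^2$ be two kernels and let $\iota,\eta\ge0$. Let $V\ge0$ satisfy $\spn(V)\le D$ and $V\le T^\pi_{P^2,x+\theta}V+\iota$. Suppose that, for all $(s,a)$,
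\[
\kappa(P^1_{s,a},b,\phi_V(V))\ge\phi_V\big(\kappa(P^2_{s,a},e^\theta b,V)\big)-\eta
\]
for $b=e^x\beta_{s,a}$ in the $sa$-rectangular case, and for all $b\ge0$ in the $s$-rectangular case. Then
\[
V\le V^\pi_{P^1,x}+H(2\theta+\eta+2\iota).
\]
\end{lemma}

\begin{proof}
Write $\phi=\phi_V$ and $\psi(t)=\phi(t)-t$. On $I=[\min V,\max V]$, the function $\psi$ is nondecreasing and $\theta$-Lipschitz, with values in $[0,\theta H/2]$. Fix $s$. Let $b\in\mathcal B_s$ attain the minimum in $T^\pi_{P^1,x}\phi(V)(s)$; in the $sa$-rectangular case take $b_a=\beta_{s,a}$. Put
\[
\bar R=\sum_a\pi(a|s)R(s,a),\qquad\bar\kappa=\sum_a\pi(a|s)\,\kappa(P^2_{s,a},e^{x+\theta}b_a,V)\in I.
\]
Then $V(s)\le\bar R+\gamma\bar\kappa+\iota\le\bar\kappa+1+\iota$. Hence
\[
\psi(V(s))\le\psi(\bar\kappa)+\theta(1+\iota)\le\gamma\psi(\bar\kappa)+2\theta+\iota.
\]
Adding the bounds on $V(s)$ and $\psi(V(s))$, then using the convexity of $\phi$ and the hypothesis, we get
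\[
\phi(V(s))\le\bar R+\gamma\phi(\bar\kappa)+2\theta+2\iota\le T^\pi_{P^1,x}\phi(V)(s)+\eta+2\theta+2\iota.
\]
The operator is monotone and maps $U+c\mathbf 1$ to its value at $U$ plus $\gamma c\mathbf 1$. Iterating gives $\phi(V)\le V^\pi_{P^1,x}+H(2\theta+\eta+2\iota)$. Finally, $V\le\phi(V)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
We need \eqref{eq:rowa} for the deterministic vector $V^*_{2\theta}$ and \eqref{eq:rowb} for the random vector $\hat V^*_\theta$. Both have span at most $D$ by Lemma~\ref{lem:span}.

For the second we use absorbing states, following \citet{agarwal}. For a state $s$ and $v\ge0$, let $V^{s,v}$ be the fixed point of the contraction that equals the constant $v$ at $s$ and equals $\hat T_\theta^*$ at the other states. It is independent of the samples drawn at $s$. Moreover $\ninf{V^{s,v}-V^{s,v'}}\le|v-v'|$, and $V^{s,v}=\hat V^*_\theta$ for $v=\hat V^*_\theta(s)$. Put
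\[
\tilde V^{s,v}=\min\{V^{s,v},\,D+\min V^{s,v}\}.
\]
This clipping is nonexpansive in the sup norm and leaves $\hat V^*_\theta$ unchanged. So, for some $v$ in $\{0,1/N,\dots,\lfloor HN\rfloor/N\}$, the vector $\tilde V^{s,v}$ is within $1/N$ of $\hat V_\theta^*$. All the vectors $\tilde V^{s,v}$ have span at most $D$.

For each $(s,a)$, apply Lemma~\ref{lem:row} to $V^*_{2\theta}$ and to each $\tilde V^{s,v}$ on this grid, conditionally on the samples at the other states. In the $sa$-rectangular case use $b\in\{\beta_{s,a},e^\theta\beta_{s,a}\}$. In the $s$-rectangular case use all multiples of $1/(SN)$ in $[0,2]$. In both cases $K_b\le K$. With $\ell=C\log(2SAHN/\delta)$, all these inequalities hold together with probability at least $1-\delta$.

Replacing $V$ by another vector of span at most $D$ within distance $1/N$ changes each side of \eqref{eq:rowb} by at most $3/N$. Moving $b$ by $1/(SN)$ changes the two sides of \eqref{eq:rowa} or \eqref{eq:rowb} by at most $2D/N$ and $6D/N$. Radii $b>2$ are equivalent to $b=2$. Hence the hypothesis of Lemma~\ref{lem:compare} holds in both directions, with $\eta=32D\ell(1/\theta+K)/N+14D/N$.

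First take $P^1=\hat P$, $P^2=P$, $x=\theta$, $V=V^*_{2\theta}$, $\iota=0$, and $\pi$ optimal at scale $2\theta$. This gives $V^*_{2\theta}\le\hat V^\pi_\theta+\err\le\hat V^*_\theta+\err$. Next take $P^1=P$, $P^2=\hat P$, $x=0$, $V=\hat V^*_\theta$ and $\pi=\hat\pi$. We may use $\iota=\eopt$, because
\[
\hat V_\theta^*\le\hat T^{\hat\pi}_\theta\hat V^{\hat\pi}_\theta+\eopt\le\hat T_\theta^{\hat\pi}\hat V^*_\theta+\eopt.
\]
This gives $\hat V_\theta^*\le V_0^{\hat\pi}+\err+2H\eopt$.
\end{proof}

\section{Bounds at typical radii}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $-1\le x<x'\le2$. Put $V=V_x^*$, $V'=V^*_{x'}$ and $Z=V-V'\ge0$. Label the states so that $V'(1)\le\dots\le V'(S)$. Let $s$ maximize $Z$, and let $\pi$ be optimal at scale $x$. There are rows $(Q_a)_a$, jointly admissible at state $s$ and scale $x'$, such that
\begin{equation}\label{eq:path1}
V'(s)\ge T^\pi_{x'}V'(s)=\sum_a\pi(a|s)\,[R(s,a)+\gamma Q_aV'].
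\end{equation}
Let $y_a^+$ and $y_a^-$ be the positive and negative parts of $Q_a-P_{s,a}$. They have the same mass $t_a\le\min\{1,e^2\beta_{\max}S^{1/q}\}\le8m$. Let $\tilde y_a$ be the nonincreasing rearrangement of $y_a^+$, and put $\tilde Q_a=P_{s,a}-y_a^-+\tilde y_a$. This is a probability vector, and
\[
\|\tilde Q_a-P_{s,a}\|_p^p\le\|y_a^-\|_p^p+\|\tilde y_a\|_p^p=\|Q_a-P_{s,a}\|_p^p.
\]
By the rearrangement inequality, $\tilde Q_aV'\le Q_aV'$. So the lower bound \eqref{eq:path1} on $V'(s)$ remains true with $\tilde Q_a$ in place of $Q_a$.

The rows $P_{s,a}+e^{x-x'}(\tilde Q_a-P_{s,a})$ are admissible at scale $x$. They are within $(x'-x)t_a$ of $\tilde Q_a$ in total variation. Since $\spn(V)\le3D$,
\[
V(s)=T^\pi_xV(s)\le\sum_a\pi(a|s)\,\big[R(s,a)+\gamma\tilde Q_aV+3\gamma D(x'-x)t_a\big].
\]
Subtracting the two bounds gives
\begin{equation}\label{eq:path2}
\ninf Z\le\gamma\sum_a\pi(a|s)\,\big[\tilde Q_aZ+3D(x'-x)t_a\big].
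\end{equation}
With $\tilde Q_aZ\le\ninf Z$, this yields $\ninf Z\le24mHD(x'-x)$, the Lipschitz bound.

For the finer bound, note that $\tilde y_a(i)\le t_a/i$, and that $P_{s,a}-y_a^-$ is nonnegative with mass $1-t_a$. Thus $\tilde Q_aZ\le(1-t_a)\ninf Z+t_a\sum_iZ(i)/i$. With $\bar t=\sum_a\pi(a|s)t_a$, inequality \eqref{eq:path2} becomes
\[
(1-\gamma+\gamma\bar t)\ninf Z\le\gamma\bar t\Big(\sum_i\frac{Z(i)}i+3D(x'-x)\Big).
\]
Therefore
\begin{equation}\label{eq:path3}
\ninf{V_x^*-V_{x'}^*}\le\sum_i\frac{V_x^*(i)-V_{x'}^*(i)}{i}+3D(x'-x).
\end{equation}

The maps $x\mapsto V_x^*$ and $x\mapsto\Phi(V_x^*)$ are Lipschitz, so both are differentiable at almost every $x'\in(-1,2)$. Fix such an $x'$ and its labelling of the states. By the rearrangement inequality, $\sum_iV_x^*(i)/i\ge\Phi(V_x^*)$ for all $x$, with equality at $x=x'$. The two sides thus have the same derivative at $x'$. Divide \eqref{eq:path3} by $x'-x$ and let $x\uparrow x'$ to obtain the differential inequality. Integrating it, with $0\le\Phi(V_x^*)\le H(1+\log S)$ and $D\le H$, bounds the length.
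\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The function $\Lambda$.} The Lipschitz bound of Lemma~\ref{lem:path} gives $\Lambda\le24mD$. Let $g(x)=\ninf{\frac d{dx}V_x^*}/H$ on $[-1,2]$, and $g=0$ elsewhere. Then $\int g\le10+\log S$ and
\[
\Lambda(x)\le g^*(x):=\sup_{h>0}\frac1{2h}\int_{x-h}^{x+h}g.
\]
The Hardy--Littlewood inequality on the line, $\operatorname{Leb}\{g^*>t\}\le\frac2t\int g$, gives \eqref{eq:weak}.

\emph{Termination.} In round $k$, the quantity $\ninf{U^--U^+}$ is within $\eopt\le\epsilon/16$ of $\ninf{\hat V^*_{x-\theta_k}-\hat V^*_{x+\theta_k}}$. By Lemma~\ref{lem:path}, applied to the empirical kernel, the latter is at most $48mHD\theta_k$. This is at most $3\epsilon/8$ once $2^k\ge4mD$. So the algorithm always stops by the first such round $k_{\max}$, and $2^{k_{\max}}\le8H$.

\emph{Correctness.} For $k\le k_{\max}$, apply Theorem~\ref{thm:slack} to the first $N_k$ samples, with $\theta=\theta_k$ and confidence $\delta4^{-k-1}$. Do so twice, once with scale $x$ and once with scale $x-2\theta_k$ in the role of scale $0$. This changes $D$ and $K$ by absolute factors only. The logarithm in $\err$ is at most $C(L+\log C_1)$, and $2H\theta_k\le\epsilon/16$. Hence $\err\le\epsilon/8$ if $C_1$ is large enough. On an event $\Omega_k$ of probability at least $1-\delta4^{-k}/2$, we get
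\begin{equation}\label{eq:bracket}
V^*_{x+2\theta_k}-\frac\epsilon8\le\hat V^*_{x+\theta_k}\le V_x^{\pi^+}+\frac\epsilon4,\qquad
V_x^*-\frac\epsilon8\le\hat V^*_{x-\theta_k}\le V^*_{x-2\theta_k}+\frac\epsilon8.
\end{equation}
All the $\Omega_k$ hold together with probability at least $1-\delta$. In that case, in the round where the algorithm stops,
\[
V_x^*\le U^-+\frac{3\epsilon}{16}\le U^++\frac{11\epsilon}{16}\qquad\text{and}\qquad U^+\le V_x^{\pi^+}+\frac\epsilon4\le V_x^*+\frac\epsilon4.
\]
Both accuracy claims follow.

\emph{Cost.} Let $k_0$ be the first $k\ge0$ with $2^k\ge\Lambda(x)$. For $k\ge k_0$,
\[
\ninf{V^*_{x-2\theta_k}-V^*_{x+2\theta_k}}\le4\theta_kH\Lambda(x)\le\epsilon/8.
\]
On $\Omega_k$, \eqref{eq:bracket} then gives $0\le\hat V^*_{x-\theta_k}-\hat V^*_{x+\theta_k}\le3\epsilon/8$, and the test succeeds. So the algorithm goes beyond a round $k\ge k_0$ with probability at most $4^{-k}$. Since $N_{k+1}\le2^{k+1}N_0$, we get $\E[N]\le N_{k_0}+4N_0$, which is \eqref{eq:cost}.

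Claim (i) is \eqref{eq:weak} with $t=2(10+\log S)/\rho$. For (ii), use $\Lambda\le24mD\le24H$ together with
\[
\frac1\sigma\int_0^\sigma\Lambda(x)\,dx\le1+\frac1\sigma\int_1^{24H}\frac{2(10+\log S)}{t}\,dt=1+\frac{2(10+\log S)\log(24H)}{\sigma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
We may assume $N\ge D$, since otherwise the bound is trivial. Let $J=\lceil\sqrt{N/D}\rceil+2$ and $\theta=1/J$. For $j=0,\dots,J$, apply Theorem~\ref{thm:slack} with scale $j\theta$ in the role of scale $0$ and confidence $\delta/(J+1)$. Then $\err=\Ot(H\sqrt{D/N}+KHD/N)$. Given $x$, let $j=\lceil x/\theta\rceil$, and let $\hat\pi_x$ be optimal for the empirical RMDP at scale $(j+1)\theta$. We obtain
\[
V_x^{\hat\pi_x}\ge V_{j\theta}^{\hat\pi_x}\ge V^*_{(j+2)\theta}-2\err\ge V^*_{x+3\theta}-2\err.
\]
By Lemma~\ref{lem:path} and Fubini's theorem, $\int_0^1\ninf{V_x^*-V^*_{x+3\theta}}\,dx\le3\theta H(10+\log S)$. This proves the first claim.

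For transport balls, monotonicity alone gives $\int_0^1\mu(V_x^*-V^*_{x+3\theta})\,dx\le3\theta H$. In the $sa$-rectangular case with $D=H$, the proof of Theorem~\ref{thm:slack} depends on the shape of the ball only through Lemma~\ref{lem:row}. It remains to prove that lemma for transport balls, with $K_b=0$.

For \eqref{eq:rowa}, linear programming duality gives $\lambda\ge0$ such that $\kappa(P,e^\theta b,V)=PW-\lambda e^\theta b$, where $W_i=\min_j(V_j+\lambda\chi_{ij})\in[\min V,V_i]$. Then $\phi(W_i)\le\phi(V_j)+e^\theta\lambda\chi_{ij}$ for all $i,j$. Hence $\kappa(\hat P,b,\phi(V))\ge\hat P\phi(W)-\lambda e^\theta b$, and we conclude as before.

For \eqref{eq:rowb}, let $\Gamma^0$ be a feasible kernel such that $Q=P\Gamma^0$ attains $\kappa(P,b,\phi(V))$. Let $u_i=\sum_j\Gamma^0_{ij}\chi_{ij}$, so that $Pu\le b$. Let $\Gamma$ follow $\Gamma^0$ from state $i$ with probability $f_i$ and stay at $i$ otherwise, where $f_i=1$ if $u_i=0$ and $f_i=\min\{1,\tau/u_i\}$ if $u_i>0$. If $P(u>0)\le\xi$, take $\tau=0$; then $\Gamma$ has zero cost. Otherwise choose $\tau>0$ with $\sum_iP_i(1-f_i)=\xi$. Then $P(fu)\le b-\tau\xi$ and $0\le fu\le\tau$, so \eqref{eq:mult} gives $\hat P(fu)\le(1+\theta)b$. In both cases $\hat P\Gamma$ is feasible at radius $e^\theta b$, and $P\Gamma$ is within $\xi$ of $Q$ in total variation. Step~2 of the proof of Lemma~\ref{lem:row} now gives \eqref{eq:goal}.
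\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} Split the states into a set $\mathcal G$ of $n$ goals and a set $\mathcal L$ of $S-n$ low states, one of which is $s_0$. Under all actions, goals are absorbing with reward $1$ and low states have reward $0$. An action at a low state has \emph{parameter} $u$ if it leads to a uniformly random goal with probability $u$ and to $s_0$ otherwise. Define
\[
t_x=\frac{e^x\beta}{(n^{1-p}+(S-n)^{1-p})^{1/p}},\qquad\zeta_x=\frac{e^x\bmin}{(1+(S-n)^{1-p})^{1/p}},
\]
and
\[
h=\frac1{8D},\qquad w=t_0+2h,\qquad\alpha=\frac{300\,\epsilon}{HD}\le h.
\]
We have $\beta n^{1/q}/2\le t_0\le\beta n^{1/q}\le1/8$, so $w\le3/8$. For $x\in[0,\rho]$, we have $t_x\le t_0(1+2\rho)\le t_0+h$. Hence $h\le w-t_x\le2h$.

In the MDP $M_1$, action $1$ has parameter $w$ at every low state. In the $sa$-rectangular case only, action $2$ at $s_0$ has parameter $w-\alpha$. All other actions at low states have parameter $0$. The MDP $M_2$ differs only at $s_0$. There, action $1$ has parameter $w-\alpha$ and, in the $sa$-rectangular case, action $2$ has parameter $w$. Neither MDP depends on $x$. Fix $x\in[0,\rho]$.

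\emph{The optimal value.} By convexity, a perturbation that transfers a net mass $t$ from $\mathcal G$ to $\mathcal L$ has $L_p$ norm at least $t(n^{1-p}+(S-n)^{1-p})^{1/p}$. Equality holds when the transfer is uniform on both sets. So, with radius $e^x\beta$, the largest transfer from a row of parameter $w$ or $w-\alpha$ is exactly $t_x$. At a goal, mass can be taken from one state only. The largest transfer is then proportional to the radius, and equals $\zeta_x$ at radius $e^x\bmin$. In the $s$-rectangular case, the adversary's best average radius against $\pi(\cdot|s)$ is $e^x\beta\|\pi(\cdot|s)\|_q$. Its minimum is $e^x\bmin$, attained by the uniform policy.

Let $d=1-\gamma+\gamma\zeta_x$. It follows that the vector $V=v+G\mathbf 1_{\mathcal G}$, with
\[
G=\frac1{d+\gamma(w-t_x)},\qquad v=\gamma H(w-t_x)G,
\]
solves the optimal robust Bellman equation of $M_1$. In the $sa$-rectangular case it also solves that of $M_2$. Since $\bmin/2\le\zeta_x\le e\bmin$ and $\bmin D\le17/8$, we have $1/D\le d\le7/D$. Thus $G\ge D/8$.

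\emph{The cost of a wrong action.} In either MDP, let $Q$ be the kernel that makes the transfer $t_x$ in every row with a positive parameter, and the transfer $\zeta_x$ in every row of a goal. It is admissible at scale $x$. The gaps $V(s)-R(s,a)-\gamma Q_{s,a}V$ are all nonnegative. At $s_0$, the gap is at least $\gamma G\alpha$ for every action whose parameter is not $w$.

Run any policy $\pi$ under $Q$ from $s_0$, and let $o(\cdot)$ be the expected discounted number of visits. Then $o(\mathcal G)+o(\mathcal L)=H$ and
\[
o(\mathcal G)\le\gamma\big[2h\,o(\mathcal L)+(1-\zeta_x)\,o(\mathcal G)\big].
\]
Hence $o(\mathcal G)\le2h\,o(\mathcal L)/d\le o(\mathcal L)/4$, and $o(s_0)\ge\gamma(1-w)\,o(\mathcal L)\ge H/4$. The difference between $V(s_0)$ and the value of $\pi$ under $Q$ is the expected discounted sum of the gaps. So if, at $s_0$, the policy gives probability at most $1/2$ to actions of parameter $w$, then
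\begin{equation}\label{eq:loss}
V(s_0)-V_x^\pi(s_0)\ge\frac12\cdot\frac H4\cdot\gamma G\alpha\ge\frac{HD\alpha}{128}>2\epsilon.
\end{equation}

\emph{Testing.} In the $sa$-rectangular case, \eqref{eq:loss} shows that no policy is $\epsilon$-optimal in both MDPs. In the $s$-rectangular case, \eqref{eq:loss} applies to every policy in $M_2$, so the two optimal values at $s_0$ differ by more than $2\epsilon$. In both cases, a correct learner yields a test between $M_1$ and $M_2$ with both errors at most $\delta$.

Let $\operatorname{kl}$ be the Bernoulli divergence. One sample from every pair has Kullback--Leibler divergence
\[
\mathrm{KL}\le\operatorname{kl}(w,w-\alpha)+\operatorname{kl}(w-\alpha,w)\le5\alpha^2/w,
\]
where we used $\operatorname{kl}(a,b)\le(a-b)^2/(b(1-b))$, $\alpha\le w/2$ and $w\le3/8$. A sequential test with both errors at most $\delta$ satisfies $\E_{M_1}[N]\,\mathrm{KL}\ge\operatorname{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$ \citep[Lemma~1]{kaufmann}. Finally, $wD=t_0D+1/4\ge1/(32\rho)$. This gives the first claim, for the MDP $M_1$.

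The largest admissible $n$ satisfies either $n\ge S/3$ or $\beta(2n)^{1/q}>1/8$. In both cases $\beta n^{1/q}\ge m/16$, so $1/\rho\ge1+mD$. A uniform point of $[0,\sigma]$ lies in $[0,\rho]$ with probability $\min\{1,\rho/\sigma\}$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Let $h=(1-\gamma)/\gamma\le1/7$ and $\alpha=16\epsilon/H^2\le h/2$. There is an absorbing goal with reward $1$ and radius $0$, and an absorbing sink with reward $1/2$. There are also states $s_j$, for $1\le j\le1/(2\alpha)$, with two actions. The \emph{safe} action has reward $1/2$ and leads to the sink. The \emph{risky} action has reward $0$, leads to the goal with probability $w_j=j\alpha$, and stays at $s_j$ otherwise. All radii other than the goal's equal $1/4$. At scale $x\in[0,1]$, the adversary can thus move a mass $t=e^x/8$.

Playing safe earns at least $1/2$ per step under any kernel. So, in the true and in the empirical RMDP, the optimal value is $H$ at the goal, $H/2$ at the sink, and at least $H/2$ elsewhere. The safe action has value $H/2$. Solving the Bellman equation at $s_j$ gives
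\[
V_x^*(s_j)=\frac H2+\frac H2\cdot\frac{(w_j-t-h)_+}{w_j+h}.
\]
This is $H/2$-Lipschitz in $x$, so $\Lambda\le1/2$. Since $K=0$ and $D=H$, the bound for Algorithm~\ref{alg} follows from \eqref{eq:cost}.

Now fix $x$, and choose $j$ with $t+h-2\alpha\le w_j\le t+h-\alpha$. Such a $j$ exists because this interval lies in $[1/8,1/2]$. Suppose that the empirical frequency satisfies $\hat w_j>w_j+2\alpha$. Then the empirical robust value of the risky action at $s_j$ is at least $\gamma(1+\hat w_j-t)H/2>H/2$, so the plug-in policy plays it. In the true RMDP, the adversary can move the mass $t$ from the goal back to $s_j$. The value of the policy at $s_j$ is then at most
\[
H\,\frac{w_j-t}{h+w_j-t}\le H\,\frac{h-\alpha}{2h-\alpha}\le\frac H2-\frac{H\alpha}{4h}\le\frac H2-2\epsilon,
\]
so the policy is not $\epsilon$-optimal.

It remains to bound the probability of this event. The variable $Y=\sqrt N(\hat w_j-w_j)$ is centered, with $7/64\le\E Y^2\le1/4$ and $\E Y^4\le1$. By H\"older's inequality, $\E Y_+=\frac12\E|Y|\ge\frac12(7/64)^{3/2}$. The Paley--Zygmund inequality then gives $\Pr(Y>c')\ge c'$ for an absolute constant $c'>0$. Thus $\hat w_j>w_j+2\alpha$ with probability at least $c'$ whenever $2\alpha\sqrt N\le c'$, that is, whenever $N\le(c'/32)^2H^4/\epsilon^2$.
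\end{proof}

\end{document}
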